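\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\innorm{\langle}{\rangle}

\title{On the Convergence of Single-Timescale Actor-Critic:\\ A Proof Without Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Kumar, Agrawal, Ramponi, Levy and Mannor: with step sizes of order $k^{-2/3}$, the last iterate of tabular softmax actor-critic has expected sub-optimality $O(k^{-1/3})$, so that $O(\epsilon^{-3})$ samples give an $\epsilon$-optimal policy. An actor step changes the policy at a single state. The critic's target therefore moves by at most a constant times the change in the return, on every sample path, and one exact formula describes the effect of the step on the whole Lyapunov function. The proof needs no policy gradient, no smoothness estimate and no differential equation. In a separate appendix we use the same formula to remove the exploration assumption.
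\end{abstract}

\section{Introduction}

In an actor-critic method \citep{konda}, a critic estimates the Q-values of the current policy while an actor uses these estimates to improve it. In the single-timescale version both take one step per sample, and their step sizes have a fixed ratio. Each then disturbs the other. The critic's error biases the actor, and the actor moves the target that the critic is trying to learn.

\citet{kumar24} proved that this algorithm, with tabular softmax policies, finds an $\epsilon$-optimal policy from $O(\epsilon^{-3})$ samples. Their proof treats the actor as biased stochastic gradient ascent. Smoothness of the return gives one recursion. A second-order expansion of $\theta\mapsto Q^{\pi_\theta}$, together with a comparison between its Jacobian and the policy gradient, gives another. Both contain a product of the gradient norm and the critic error. The two recursions are merged, and the result is bounded by induction along the solution of an ODE.

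We avoid these expansions. When two policies differ at one state only, the difference of their returns and the difference of their Q-functions are multiples of \emph{the same scalar}. For the softmax update this scalar has a closed form. If the critic error is given a small weight in the Lyapunov function, the moving target merely multiplies the actor's gain or loss by a factor between $1/2$ and $3/2$. The critic then has to be analyzed only for a fixed policy.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A short proof of the $O(\epsilon^{-3})$ bound.} Theorem~\ref{thm:main} has the algorithm, hypothesis and last-iterate rate of \citet{kumar24}, with explicit constants. Its proof relies on nothing beyond the Bellman equation and elementary inequalities.
\item \textbf{A pathwise identity for the coupling.} Lemma~\ref{lem:actor} replaces both smoothness arguments, the Jacobian bound and the cross terms (Table~\ref{tab:compare}).
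\item \textbf{The same rate without the exploration assumption.} Theorem~\ref{thm:noexp} keeps only the lower bounds used for gradient domination. It plays no part in the proof of Theorem~\ref{thm:main}.
\end{enumerate}

\subsection{Related works}

\paragraph{Single-timescale actor-critic.}
\citet{chen21}, \citet{olshevsky} and \citet{chenzhao} prove convergence to stationary points by smoothness arguments. The proof of \citet{kumar24} is the only earlier one we know of the global rate for Algorithm~\ref{alg}. We take from it the idea of adding the sub-optimality to the squared critic error, and the form of the final scalar recursion.

\paragraph{Other actor-critic algorithms.}
Better rates are known for modified methods. \citet{kumar26} reach $O(\epsilon^{-2})$ with momentum. \citet{hamza} reach $\tilde O(\epsilon^{-2})$ with an off-policy critic and an actor based on policy iteration or natural gradients. \citet{labbi} secure exploration by entropy regularization and projection. These results do not cover Algorithm~\ref{alg}.

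\paragraph{Policy improvement without smoothness.}
The closest technique is that of \citet{mei22}. They combine the closed form of a one-coordinate softmax update with the performance difference identity of \citet{kakade}, in order to analyze stochastic natural policy gradient. In their MDP result the true Q-values are given, so there is no critic. The first half of our proof of Lemma~\ref{lem:actor} is their computation. \citet{liu} use the same identity for exact policy gradient methods, and \citet{dadashi} show that changing a policy at one state moves its value function along a monotone line segment. What we add is the use of this structure to control the moving target of a learned critic.

\paragraph{Rates under gradient domination.}
The exponent in $\epsilon^{-3}$ is familiar from stochastic gradient methods \citep{yuan,fatkhullin}. Our last step reduces the scalar recursion to a linear one of the classical type studied by \citet{chung}, and we claim no novelty for it.

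\begin{table}[h]
\centering
\caption{Ingredients of the two proofs.}\label{tab:compare}
\smallskip
\begin{tabular}{p{2.7cm}p{6.9cm}p{5.2cm}}
\toprule
Step & \citet{kumar24} & This paper\\
\midrule
Actor's progress & Policy gradient formula, smoothness of the return, bias bound & One identity (Lemma~\ref{lem:actor})\\[3pt]
Moving target & Lipschitz continuity and smoothness of $Q^{\pi_\theta}$, Jacobian bound & The same identity\\[3pt]
Global optimality & Gradient domination lemma (cited) & One term of a sum (Lemma~\ref{lem:dom})\\[3pt]
Final recursion & Rescaling, ODE comparison, induction & A telescoping sum (Lemma~\ref{lem:rec})\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Consider an MDP with finite state and action spaces $\St$ and $\A$, kernel $P$, rewards $\abs{R(s,a)}\le1$, discount factor $\gamma\in[0,1)$ and initial distribution $\mu$. Put
\[
H=(1-\gamma)^{-1},\qquad N=\abs{\St}\abs{\A}.
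\]
A policy $\pi$ induces a state transition matrix $P^\pi$ and a reward vector $R^\pi$. Its value function, return and occupation measure are
\[
v^\pi=(I-\gamma P^\pi)^{-1}R^\pi,\qquad J^\pi=\mu^Tv^\pi,\qquad d^\pi=(1-\gamma)\mu^T(I-\gamma P^\pi)^{-1}.
\]
Its Q-function is $Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)v^\pi(s')$, and its advantage is $A^\pi(s,a)=Q^\pi(s,a)-v^\pi(s)$. Thus $\norm{Q^\pi}_\infty\le H$ and $\sum_a\pi(a|s)A^\pi(s,a)=0$. The Bellman equation reads $Q^\pi=R+\gamma P_\pi Q^\pi$, where
\[
(P_\pi Q)(s,a)=\sum_{s',a'}P(s'|s,a)\pi(a'|s')Q(s',a').
\]
Let $D^\pi$ be the diagonal matrix with entries $d^\pi(s)\pi(a|s)$. Fix a deterministic optimal policy $\pi^*$, with actions $a^*(s)$ and return $J^*$. Softmax policies are $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, and $\norm{\cdot}$ is the Euclidean norm.

We use two known facts, both proved in Appendix~\ref{app:support}. The first is due to \citet{kakade}. The second is a form of the gradient domination inequality of \citet{mei20}.

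\begin{lemma}[Performance Difference]\label{lem:pd}
For policies $\pi,\pi'$, let $g(s)=\sum_a\pi'(a|s)A^\pi(s,a)$. Then
\[
J^{\pi'}-J^\pi=H\sum_sd^{\pi'}(s)g(s),\qquad \norm{Q^{\pi'}-Q^\pi}_\infty\le H\norm{g}_\infty.
\]
\end{lemma}

\begin{lemma}[Domination]\label{lem:dom}
If $d^\pi(s)\ge m>0$ and $\pi(a^*(s)|s)\ge c>0$ for all $s$, then
\[
H^2\sum_{s,a}d^\pi(s)\pi(a|s)^2A^\pi(s,a)^2\ge mc^2(J^*-J^\pi)^2.
\]
\end{lemma}

\section{Main}

Algorithm~\ref{alg} is the algorithm of \citet{kumar24}. We write $\pi_k=\pi_{\theta_k}$. A superscript $k$ marks a true quantity of $\pi_k$, as in $J^k,Q^k,A^k,d^k$, while $Q_k$ and $A_k$ are the critic's estimates.

\begin{algorithm}[H]
\caption{Single-timescale actor-critic}\label{alg}
\textbf{Input}: arbitrary $\theta_0,Q_0\in\R^{\St\times\A}$ and step sizes $\eta_k,\beta_k$.
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE Draw $s\sim d^k$, $a\sim\pi_k(\cdot|s)$, $s'\sim P(\cdot|s,a)$ and $a'\sim\pi_k(\cdot|s')$.
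\STATE $\theta_{k+1}(s,a)=\theta_k(s,a)+H\eta_kA_k(s,a)$, where $A_k(s,a)=Q_k(s,a)-\sum_b\pi_k(b|s)Q_k(s,b)$.
\STATE $Q_{k+1}(s,a)=Q_k(s,a)+\beta_k\delta_k$, where $\delta_k=R(s,a)+\gamma Q_k(s',a')-Q_k(s,a)$.
\STATE Leave all other coordinates unchanged.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $B=\max\{H,\norm{Q_0}_\infty\}$, so that $1+\gamma B\le B$. When $\beta_k\le1$ for all $k$, each critic update is a convex combination of two numbers in $[-B,B]$. Hence
\begin{equation}\label{eq:bounded}
\norm{Q_k}_\infty\le B,\qquad \abs{A_k(s,a)}\le2B,\qquad\abs{\delta_k}\le2B.
\end{equation}

The hypothesis is Assumption~3.1 of \citet{kumar24}, which we need only at the iterates.

\begin{assumption}[Sufficient Exploration]\label{ass}
For some $\lambda>0$, almost surely,
\[
\innorm{z,D^{\pi_k}(I-\gamma P_{\pi_k})z}\ge\lambda\norm{z}^2\qquad\text{for all $k$ and all }z\in\R^{\St\times\A}.
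\]
\end{assumption}

Let $m,c\in(0,1]$ be constants such that, almost surely,
\begin{equation}\label{eq:mc}
d^k(s)\ge m,\qquad\pi_k(a^*(s)|s)\ge c\qquad\text{for all }k,s.
\end{equation}
This is not an extra hypothesis. Taking $z$ to be a coordinate vector in Assumption~\ref{ass} gives $\lambda\le d^k(s)\pi_k(a|s)\le1$, so $m=c=\lambda$ is always allowed. We name the three constants separately to show where each is used. The constant $c$ is that of \citet{kumar24}, and $1/m$ bounds their mismatch coefficient. If $\mu$ has full support, one may also take $m=(1-\gamma)\min_s\mu(s)$.

\begin{theorem}[Main Result]\label{thm:main}
Run Algorithm~\ref{alg} with $\eta_k=\eta(k+k_0)^{-2/3}$ and $\beta_k=\beta(k+k_0)^{-2/3}$, where
\begin{equation}\label{eq:steps}
\eta>0,\qquad\frac{\beta}{\eta}\ge\frac{12NBH^2}{m\lambda},\qquad k_0\ge\max\{1,\beta^{3/2}\}.
\end{equation}
Under Assumption~\ref{ass}, for every $k\ge1$,
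\[
J^*-EJ^{\pi_k}\le\frac{3Bk_0}{k}+\Bigl(\frac{6}{m^2c^2\eta}+\frac32B\beta^2\Bigr)k^{-1/3}=O(k^{-1/3}).
\]
\end{theorem}

Each iteration draws one sample, so the sample complexity is $O(\epsilon^{-3})$. As in the original proof, the ratio $\beta_k/\eta_k$ is a constant that must be large enough. Our threshold for it differs from the original one, and we have not optimized it. The proof has three parts.
\begin{enumerate}
\item \textbf{Actor.} With the critic held fixed, we compute the change in the Lyapunov function on each sample path.
\item \textbf{Critic.} With the policy held fixed, we expand one square.
\item \textbf{Telescoping.} The two steps give a scalar recursion, which we sum.
\end{enumerate}

\section{Convergence Analysis}

The hypotheses of Theorem~\ref{thm:main} are in force in this section. The Lyapunov function is
\[
X(\pi,Q)=J^*-J^\pi+\kappa\norm{Q-Q^\pi}^2,\qquad\kappa=\frac{m}{8NB}.
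\]
We use the following shorthand.
\begin{itemize}
\item $z_k=Q_k-Q^k$ is the critic's error, and $X_k=X(\pi_k,Q_k)$.
\item $E_k$ is expectation given the samples of iterations $0,\dots,k-1$.
\item $p=\pi_k(a|s)$, $A=A^k(s,a)$ and $\hat A=A_k(s,a)$, where $(s,a)$ is the pair drawn at iteration $k$.
\end{itemize}
The three lemmas below are proved in Appendices~\ref{app:derive} and~\ref{app:solve}.

\begin{lemma}[Actor Step]\label{lem:actor}
On every sample path, and for every $Q$ with $\norm{Q}_\infty\le B$, there is an $\omega\in[m/4,3]$ such that
\[
X(\pi_{k+1},Q)=X(\pi_k,Q)-\omega H^2\eta_k\,p\,\hat AA.
\]
\end{lemma}

So the actor lowers $X$ whenever the critic has the sign of the advantage right, and this already accounts for the moving target. Since $2\hat AA=A^2+\hat A^2-(\hat A-A)^2$, the lemma gives
\begin{equation}\label{eq:actor}
X(\pi_{k+1},Q)\le X(\pi_k,Q)-H^2\eta_k\,p\Bigl[\frac m8(A^2+\hat A^2)-\frac32(\hat A-A)^2\Bigr].
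\end{equation}
This holds pathwise, so we may take $Q=Q_{k+1}$ even though actor and critic share a sample. It remains to compare $Q_{k+1}$ with the \emph{old} target $Q^k$, which is the standard one-step estimate for temporal-difference learning.

\begin{lemma}[Critic Step]\label{lem:critic}
$E_k\norm{Q_{k+1}-Q^k}^2\le(1-2\lambda\beta_k)\norm{z_k}^2+4B^2\beta_k^2$.
\end{lemma}

Together the two steps lead to a recursion of the following form.

\begin{lemma}[Telescoping]\label{lem:rec}
Let $c_1,c_2>0$ and $k_0\ge1$. Suppose that numbers $x_k\ge0$ satisfy
\[
x_{k+1}\le x_k-c_1(k+k_0)^{-2/3}x_k^2+c_2(k+k_0)^{-4/3}\qquad(k\ge0).
\]
Then $x_k\le k_0x_0/k+\frac32\bigl(\frac1{4c_1}+c_2\bigr)k^{-1/3}$ for all $k\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:dom} says that $H^2E_k[pA^2]\ge mc^2(J^*-J^k)^2$. The difference $\hat A-A$ equals $z_k(s,a)$ minus its mean over $a\sim\pi_k(\cdot|s)$, so
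\[
E_k[p(\hat A-A)^2]\le E_k[z_k(s,a)^2]\le\norm{z_k}^2.
\]
Take $Q=Q_{k+1}$ in \eqref{eq:actor}, discard $\hat A^2$, and apply Lemma~\ref{lem:critic} to $X(\pi_k,Q_{k+1})$:
\[
E_kX_{k+1}\le X_k-\frac{m^2c^2}{8}\eta_k(J^*-J^k)^2-\Bigl(2\kappa\lambda\beta_k-\frac32H^2\eta_k\Bigr)\norm{z_k}^2+4\kappa B^2\beta_k^2.
\]
By \eqref{eq:steps} we have $2\kappa\lambda\beta_k\ge3H^2\eta_k$, so the large bracket is at least $\eta_k$. Also $\kappa\norm{z_k}\le2\kappa B\sqrt N\le1$, which gives $X_k^2\le2(J^*-J^k)^2+2\norm{z_k}^2$. Therefore
\[
E_kX_{k+1}\le X_k-\frac{m^2c^2}{16}\eta_kX_k^2+B\beta_k^2.
\]
Since $E[X_k^2]\ge(EX_k)^2$, Lemma~\ref{lem:rec} applies to $x_k=EX_k$ with $c_1=m^2c^2\eta/16$ and $c_2=B\beta^2$. Finally, $x_0\le2H+4\kappa NB^2\le3B$ and $J^*-EJ^k\le x_k$.
\end{proof}

The bound on $x_k$ also gives $(E\norm{z_k}^2)^{1/2}=O(k^{-1/6})$, the critic rate of \citet{kumar24}.

\section{Discussion}

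The argument is short because Algorithm~\ref{alg} updates one coordinate at a time. It does not extend as it stands to function approximation, where one step changes the policy at many states and the smoothness approach remains useful.

\paragraph{Is the exploration assumption needed?}
Assumption~\ref{ass} keeps the probability of every action at least $\lambda$. As \citet[Lemma~C.2]{hamza} point out, such a condition cannot hold for all time along a run that converges to optimality, if some action is strictly sub-optimal. This is a weakness of the original statement, and so of Theorem~\ref{thm:main}. Our proof does not exploit it: the bound at time $k$ uses the hypotheses only for $\pi_0,\dots,\pi_k$.

Appendix~\ref{app:noexp} goes further and shows that \eqref{eq:mc} alone gives the same rate. Those bounds allow the probabilities of sub-optimal actions to vanish. We do not prove that $\pi_k(a^*(s)|s)$ stays away from zero, so the result there is stated on the event that it has stayed above a given level.

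\appendix

\section{Supporting Results}\label{app:support}

\begin{proof}[Proof of Lemma~\ref{lem:pd}]
We have $g=R^{\pi'}+\gamma P^{\pi'}v^\pi-v^\pi=(I-\gamma P^{\pi'})(v^{\pi'}-v^\pi)$. Multiplying by $\mu^T(I-\gamma P^{\pi'})^{-1}=Hd^{\pi'}$ gives the identity. Also $\norm{Q^{\pi'}-Q^\pi}_\infty\le\norm{v^{\pi'}-v^\pi}_\infty\le H\norm{g}_\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
By Lemma~\ref{lem:pd} with $\pi'=\pi^*$, some state $s$ has $HA^\pi(s,a^*(s))\ge J^*-J^\pi\ge0$. Keep only the term $(s,a^*(s))$ of the sum.
\end{proof}

\section{Deriving the Recursion}\label{app:derive}

\subsection{Actor Step}

\begin{proof}[Proof of Lemma~\ref{lem:actor}]
The actor adds $h=H\eta_k\hat A$ to the single coordinate $\theta_k(s,a)$. By \eqref{eq:bounded}, \eqref{eq:steps} and $\beta_k\le1$, we have $\abs h\le2BH\eta_k\le1/6$. The policy changes only at $s$, where
\begin{equation}\label{eq:mix}
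\pi_{k+1}(b|s)=(1-t)\pi_k(b|s)+t\,\one\{b=a\},\qquad t=\frac{p(e^h-1)}{1+p(e^h-1)}.
\end{equation}
Both $(e^h-1)/h$ (read as $1$ if $h=0$) and $1+p(e^h-1)$ lie between $1$ and $e^h$. Hence $t=\rho ph$ with $\rho\in[e^{-\abs h},e^{\abs h}]\subset[1/2,2]$.

Apply Lemma~\ref{lem:pd} to $\pi=\pi_k$ and $\pi'=\pi_{k+1}$. Since $A^k$ has mean zero under $\pi_k$, the function $g$ equals $tA$ at $s$ and vanishes elsewhere. Thus
\begin{equation}\label{eq:same}
J^{k+1}-J^k=d^{k+1}(s)\,HtA,\qquad\norm{Q^{k+1}-Q^k}_\infty\le\abs{HtA}.
\end{equation}
All entries of $Q$, $Q^k$ and $Q^{k+1}$ lie in $[-B,B]$. Factoring each difference of squares gives
\begin{equation}\label{eq:target}
\kappa\,\Bigl|\norm{Q-Q^{k+1}}^2-\norm{Q-Q^k}^2\Bigr|\le4\kappa NB\,\abs{HtA}=\frac m2\abs{HtA}.
\end{equation}
So $X(\pi_k,Q)-X(\pi_{k+1},Q)=\sigma HtA$ for some $\sigma$ within $m/2$ of $d^{k+1}(s)\in[m,1]$. In particular $\sigma\in[m/2,3/2]$. Substitute $t=\rho pH\eta_k\hat A$ and put $\omega=\sigma\rho$.
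\end{proof}

\subsection{Critic Step}

\begin{proof}[Proof of Lemma~\ref{lem:critic}]
Only one coordinate changes, so
\[
\norm{Q_{k+1}-Q^k}^2=\norm{z_k}^2+2\beta_kz_k(s,a)\delta_k+\beta_k^2\delta_k^2.
\]
The Bellman equation gives $E_k[\delta_k\mid s,a]=-\bigl((I-\gamma P_{\pi_k})z_k\bigr)(s,a)$. By Assumption~\ref{ass},
\[
E_k[z_k(s,a)\delta_k]=-\innorm{z_k,D^{\pi_k}(I-\gamma P_{\pi_k})z_k}\le-\lambda\norm{z_k}^2.
\]
Finally, $\delta_k^2\le4B^2$ by \eqref{eq:bounded}.
\end{proof}

\section{Solving the Recursion}\label{app:solve}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Put $n=j+k_0$ and $C=\frac1{4c_1}+c_2$. By the AM--GM inequality, $x_j/n\le c_1n^{-2/3}x_j^2+\frac1{4c_1}n^{-4/3}$. Insert this in the recursion and multiply by $n$:
\[
nx_{j+1}\le(n-1)x_j+Cn^{-1/3}.
\]
Summing over $j=0,\dots,k-1$ gives $kx_k\le(k+k_0-1)x_k\le(k_0-1)x_0+\frac32Ck^{2/3}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

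\section{Removing the Exploration Assumption}\label{app:noexp}

The critic learns slowly about rare actions, but its errors on those actions matter little to the actor. We therefore give them less weight in the Lyapunov function. The algorithm is unchanged.

\begin{theorem}\label{thm:noexp}
There are constants $r$ and $C$, depending only on $N$, $B$ and $m$, with the following property. Use the step sizes of Theorem~\ref{thm:main}, with the middle condition in \eqref{eq:steps} replaced by $\beta/\eta\ge r$. In place of Assumption~\ref{ass}, suppose only that $d^k(s)\ge m>0$ for all $k,s$, as is the case when $\mu$ has full support and $m=(1-\gamma)\min_s\mu(s)$. For any $c\in(0,1]$, let $G_k$ be the event that $\pi_j(a^*(s)|s)\ge c$ for all $s$ and all $j\le k$. Then, for every $k\ge1$,
\[
E\bigl[(J^*-J^k)\one_{G_k}\bigr]\le\frac{3Bk_0}{k}+\Bigl(\frac{6}{m^2c^2\eta}+C\beta^2\Bigr)k^{-1/3}.
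\]
In particular, \eqref{eq:mc} alone implies $J^*-EJ^k=O(k^{-1/3})$.
\end{theorem}

\begin{proof}
Below, $C$ denotes constants that depend only on $N,B,m$ (recall that $H\le B$), and unmarked sums run over $\St\times\A$. We take $r\ge12BH$, so that $\eta_k\le\beta_k$ and $\abs h\le1/6$ as before. Define
\[
\xi=\frac{1-\gamma}{\abs\A},\qquad w_k(s,a)=\frac{\pi_k(a|s)}{\pi_k(a|s)+\xi},\qquad\bar z_k(s)=\sum_b\pi_k(b|s)z_k(s,b),
\]
\[
Z_k=\sum w_kz_k^2,\qquad Y_k=\sum d^k\pi_kw_kz_k^2=E_k[(w_kz_k^2)(s,a)],\qquad\tilde X_k=J^*-J^k+\kappa Z_k.
\]
Note that $\pi_k/2\le w_k\le\min\{1,\pi_k/\xi\}$ and $\sum_b\pi_k(b|s)/w_k(s,b)=2-\gamma$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
E_k[\bar z_k(s)^2]\le(2-\gamma)Y_k,\qquad Z_k^2\le Y_k\sum\frac{w_kz_k^2}{d^k\pi_k}\le\frac{4NB^2}{m\xi}Y_k.
\end{equation}
We update the critic, the policy and the weights in turn.

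\emph{Critic.} This step adapts the on-policy contraction argument of \citet{tvr}. The law of $s'$ is $d^kP^{\pi_k}$, and $\gamma d^kP^{\pi_k}=d^k-(1-\gamma)\mu^T\le d^k$. So \eqref{eq:cs} gives $\gamma E_k[\bar z_k(s')^2]\le(2-\gamma)Y_k$. We also have $E_k[\delta_k\mid s,a]=\gamma E_k[\bar z_k(s')\mid s,a]-z_k(s,a)$. Using $2xy\le x^2+y^2$ and $w_k\le1$,
\begin{align*}
2E_k[(w_kz_k)(s,a)\,\delta_k]&=2E_k[(w_kz_k)(s,a)\,\gamma\bar z_k(s')]-2Y_k\\
&\le\gamma^2E_k[\bar z_k(s')^2]-Y_k\le-(1-\gamma)^2Y_k.
\end{align*}
Expanding the square as in Lemma~\ref{lem:critic},
\begin{equation}\label{eq:wcritic}
E_k\sum w_k(Q_{k+1}-Q^k)^2\le Z_k-H^{-2}\beta_kY_k+4B^2\beta_k^2.
\end{equation}

\emph{Actor.} Inequality \eqref{eq:target} remains true when the squares carry the fixed weights $w_k\in[0,1]$, and hence so does \eqref{eq:actor}. By $\pi_k\le2w_k$ and \eqref{eq:cs},
\[
E_k[p(\hat A-A)^2]\le2E_k[p\,z_k(s,a)^2]+2E_k[\bar z_k(s)^2]\le8Y_k.
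\]
Taking $Q=Q_{k+1}$ and using \eqref{eq:wcritic}, we obtain
\begin{equation}\label{eq:wactor}
\begin{split}
E_k\Bigl[J^*-J^{k+1}+\kappa\sum w_kz_{k+1}^2\Bigr]\le{}&\tilde X_k-\frac m8H^2\eta_kE_k[p(A^2+\hat A^2)]\\
&-(\kappa H^{-2}\beta_k-12H^2\eta_k)Y_k+C\beta_k^2.
\end{split}
\end{equation}

\emph{Weights.} The function $f(x)=x/(x+\xi)$ is increasing, and $f(ux)\le uf(x)$ for $u\ge1$. So \eqref{eq:mix} gives, entrywise,
\[
w_{k+1}-w_k\le\Bigl(\abs t+\frac{\abs t}{p}\one_{(s,a)}\Bigr)w_k,\qquad\text{where }\abs t\le2H\eta_kp\abs{\hat A}\le C\eta_kp.
\]
By \eqref{eq:bounded} and \eqref{eq:same}, $\norm{z_{k+1}-z_k}_\infty\le C\beta_k$, and so $z_{k+1}^2\le z_k^2+C\beta_k$ entrywise. Therefore
\begin{equation}\label{eq:weights}
\begin{split}
E_k\sum(w_{k+1}-w_k)z_{k+1}^2&\le2H\eta_kE_k[p\abs{\hat A}]\,Z_k+C\eta_kY_k+C\beta_k^2\\
&\le H^2\eta_kE_k[p\hat A^2]+C\eta_kY_k+C\beta_k^2.
\end{split}
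\end{equation}
The second line uses $2H\abs{\hat A}Z_k\le H^2\hat A^2+Z_k^2$ and \eqref{eq:cs}.

\emph{Conclusion.} Add $\kappa$ times \eqref{eq:weights} to \eqref{eq:wactor}. The terms in $\hat A^2$ have a nonpositive sum because $\kappa\le m/8$. This leaves
\[
E_k\tilde X_{k+1}\le\tilde X_k-\frac m8H^2\eta_kE_k[pA^2]-(\kappa H^{-2}r-C)\eta_kY_k+C\beta_k^2,
\]
with $C$ independent of $r$. By \eqref{eq:cs}, we can fix $r$ so large that $(\kappa H^{-2}r-C)Y_k\ge(\kappa Z_k)^2$. On $G_k$, Lemma~\ref{lem:dom} then gives
\[
E_k\tilde X_{k+1}\le\tilde X_k-\frac{m^2c^2}{16}\eta_k\tilde X_k^2+C\beta_k^2.
\]
The event $G_k$ is determined before iteration $k$ and contains $G_{k+1}$, and $\tilde X_{k+1}\ge0$. Multiply by $\one_{G_k}$, take expectations and use Jensen's inequality. It follows that $x_k=E[\tilde X_k\one_{G_k}]$ satisfies the hypothesis of Lemma~\ref{lem:rec} with $c_1=m^2c^2\eta/16$ and $c_2=C\beta^2$. Since $x_0\le3B$, the theorem follows.
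\end{proof}

\end{document}
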